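\documentclass[a4paper,aps,onecolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{Finite-size corrections in the high-dimensional random assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the assignment problem between two samples of $N$ points with $d$ independent, identically distributed coordinates, when the cost of an edge is a sum over coordinates. The one-coordinate cost can be any bounded nonlattice function. Gaussian points with quadratic cost, and independent $\Gamma$-distributed costs of integer shape $d$, are also covered. We prove an asymptotic formula for the average optimal cost as $N\to\infty$, uniform over all $d$ for which $(\ln N)/d$ is bounded by a fixed admissible rate. Every rate is admissible for the cube, the torus, and the Gaussian and $\Gamma$ models. The leading term is the cost of the Schr\"odinger bridge of relative entropy $\ln N$. In units of the temperature of this bridge, we determine the corrections up to $o(1)$: they consist of a term growing as $\frac12\ln\ln N$, a universal constant, and an explicit spectral term. For the $\Gamma$ law this gives the crossover between the noncommuting limits of large size and large shape. In the same regime, the random-link approximation is exact to this accuracy on the torus, but fails at leading order for Gaussian points with $d$ proportional to $\ln N$.
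\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An instance of the assignment problem is an $N\times N$ array of costs $w_{ij}$, attached to the edges of a complete bipartite graph. A solution is a permutation $\pi$ of $[N]\coloneqq\{1,\dots,N\}$ for which $\sum_iw_{i\pi(i)}$ is minimal. When the array is random, the basic quantity is the average optimal cost per edge,
\begin{equation}
\cE\coloneqq\frac1N\,\E\min_\pi\sum_{i=1}^Nw_{i\pi(i)} .
\end{equation}
In the \emph{random-link} model the costs are independent, with a density that behaves as $w^r$ at the origin. Its large-$N$ limit was computed by M\'ezard and Parisi \cite{MP85} and put on a rigorous footing by Aldous \cite{Aldous} and W\"astlund \cite{Wastlund}. In the \emph{Euclidean} model the costs are functions of the distances between random points in dimension $d$, and the random-link model is its mean-field approximation \cite{MP88}. Large dimensions have traditionally been studied by sending $N\to\infty$ first \cite{Talagrand,Houdayer}.

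Caracciolo, D'Achille, Malatesta, and Sicuro \cite{CDMS}, extending Refs.~\cite{MP87,PR02}, computed the first finite-size corrections of the random-link model with replicas. They found that the order of the limits matters. For a $\Gamma$ law of unit mean, the rescaled cost tends to $1/e$ if $N\to\infty$ before $r\to\infty$, and to $1$ in the opposite order. They traced the discrepancy to corrections of order $N^{-k/(r+1)}$, evaluated the one with $k=1$, and left the others open.

This observation raises a question about the Euclidean problem too. The $\Gamma$ law is the law of the squared distance between Gaussian points, with $r+1=d/2$. The corrections just mentioned are therefore small only if $\ln N\gg d$, a condition that high-dimensional samples almost never meet. What is the optimal cost in the complementary range $\ln N=O(d)$, and does mean-field theory still describe it? We answer both questions for product distributions.

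Let $(\mathsf X,\mu)$, $(\mathsf Y,\nu)$, $(\Omega,\lambda)$ be standard Borel probability spaces, let $P\coloneqq\mu\otimes\nu\otimes\lambda$, and let $c(x,y,\omega)$ be measurable. We take independent $X_i\sim\mu^d$, $Y_j\sim\nu^d$, $\omega_{ij}\sim\lambda^d$ and set
\begin{equation}
w_{ij}\coloneqq\sum_{k=1}^dc(X_{ik},Y_{jk},\omega_{ijk}).
\end{equation}
Geometric models do not depend on $\omega$, whereas random-link models depend on $\omega$ only. A function is \emph{additive} if it has the form $c_1(x)+c_2(y)$ almost surely. We assume throughout one of the following.
\begin{itemize}
\item[(B)] $c$ is bounded and not additive. This includes the squared distance between uniform points in the cube or in the flat torus.
\item[(G)] $\mu=\nu$ is the standard Gaussian law and $c=(x-y)^2$.
\item[($\Gamma$)] $c=\omega$ is a standard exponential variable. The $w_{ij}$ are then independent, with the $\Gamma$ law of exponent $r=d-1$.
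\end{itemize}
We call $c$ \emph{nonlattice} if there is no $h>0$ such that $c$ is almost surely additive modulo $h\mathbb Z$. The cube, the torus, (G), and ($\Gamma$) are nonlattice, because the alternating sum of $c$ around a four-cycle does not have a purely atomic law.

For $\beta>0$, the \emph{Schr\"odinger bridge} is the probability measure
\begin{equation}
Q=e^{\iota}P,\qquad \iota(x,y,\omega)=f(x)+g(y)-\beta c(x,y,\omega),
\end{equation}
where $f$ and $g$ are chosen so that $x$ and $y$ have laws $\mu$ and $\nu$ under $Q$. It minimizes $\beta\,\E_Qc+\KL(Q\|P)$ among the measures with these marginals \cite{Nutz}. Its cost and relative entropy are
\begin{equation}
D(\beta)\coloneqq\E_Qc,\qquad R(\beta)\coloneqq\E_Q\iota .
\end{equation}
The function $R$ is continuous and strictly increasing, with $R(0^+)=0$. It is unbounded in the four examples just listed (see Appendix~\ref{app:bridge}).

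The corrections involve the fluctuations of $\iota$. Orthogonal projection onto the additive functions in $L^2(Q)$ gives
\begin{equation}\label{decomp}
\iota=R+\sigma\,[\,a(x)+b(y)+\zeta(x,y,\omega)\,].
\end{equation}
Here $\sigma>0$, the functions $a$ and $b$ are centered, $\E_Q[\zeta|x]=\E_Q[\zeta|y]=0$, and $\E_Q\zeta^2=1$. Let $K$ be the operator $h\mapsto\E_Q[h(y)|x]$ on centered functions in $L^2(\nu)$. It is Hilbert--Schmidt and $\|K\|<1$. For a Hilbert--Schmidt operator $M$ with singular values $m_k$, define
\begin{equation}\label{Psi}
\Psi(M)\coloneqq\sum_k\psi(m_k),\qquad \psi(m)\coloneqq u-\tfrac12\ln(1+u),\quad\text{where } u\ge0,\ u(1+u)=m^2 .
\end{equation}
With $a\otimes b$ denoting the operator $h\mapsto\langle b,h\rangle a$, the spectral term is
\begin{equation}\label{Delta}
\Delta\coloneqq\frac{\|a\|_2^2+\|b\|_2^2}2+\Psi(M)-\Psi(M-a\otimes b),\qquad M\coloneqq K(1-K^*K)^{-1}.
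\end{equation}
We write $\gamma$ for Euler's constant.

\begin{theorem}\label{th:cost}
Assume \textup{(B)}, \textup{(G)}, or \textup{($\Gamma$)}, and fix $\beta_0>0$. Let $N\to\infty$ and let $d=d(N)$ be any sequence with $\ln N\le d\,R(\beta_0)$. Define $\beta$ by
\begin{equation}
d\,R(\beta)=\ln N,
\end{equation}
and evaluate $D$, $\sigma$, and $\Delta$ at this $\beta$. Then
\begin{equation}\label{rough}
\cE=dD+\frac1\beta\Big[\frac12\ln\ln N+O(1)\Big].
\end{equation}
If $c$ is nonlattice, or if $d/\ln N\to\infty$, then
\begin{equation}\label{main}
\cE=dD+\frac1\beta\Big[\frac12\ln(2\pi\sigma^2d)+1-2\gamma+\Delta+o(1)\Big].
\end{equation}
\end{theorem}

There is no upper bound on $d$, and the errors are uniform because the sequence $d(N)$ is arbitrary. The unit $1/\beta$ is of order $\sqrt{d/\ln N}$. Hence, when $N$ is exponential in $d$, Eq.~\eqref{main} gives a cost of order $d$ with an additive error $o(1)$. We refer to the hypothesis of Eq.~\eqref{main} as the \emph{regular case}.

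We also describe the edges of the optimal assignment. Call a model \emph{homogeneous} if, under $P$, the cost $c$ is independent of $x$ and is also independent of $y$. The torus and the random-link models are homogeneous. For such models $f$ and $g$ are constant, $a=b=0$, and $\Delta=0$.

\begin{theorem}\label{th:edge}
In the setting of Theorem~\ref{th:cost}, let $\pi^*$ be uniform among the optimal permutations.

(a) The law $Q_N$ of $(X_1,Y_{\pi^*(1)},\omega_{1\pi^*(1)})$ satisfies $\KL(Q_N\|Q^d)\le\frac12\ln\ln N+O(1)$. In particular, any $o(d/\ln\ln N)$ coordinates of a matched pair are, up to $o(1)$ in total variation, independent samples of $Q$.

(b) Assume the regular case and a homogeneous model. Then $(2\pi\sigma^2d)^{-1/2}\exp[\beta(w_{1\pi^*(1)}-dD)]$ converges in law to the product of two independent $\Gamma$ variables of shapes $1$ and $2$. The probability that a row is assigned its $k$th cheapest entry converges to
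\begin{equation}\label{ranks}
\int_0^\infty\xi e^{-\xi}\,\frac{(\xi+e^{-\xi}-1)^{k-1}}{(\xi+e^{-\xi})^{k}}\,d\xi .
\end{equation}
\end{theorem}

Several terms of Eq.~\eqref{main} have precedents. The curve $(R,D)$ is that of output-constrained source coding \cite{Saldi} and of information-constrained optimal transport \cite{Bai,Liu}, so the leading term is the one suggested by random coding. A correction $\frac12\ln d$ is familiar from the redundancy of lossy compression \cite{Zhang}. The constant $1-2\gamma$ is implicit in the $1/d$ expansion of the replica solution by Houdayer, Boutet de Monvel, and Martin \cite{Houdayer}. The formal endpoint $d=\infty$ is the assignment problem with independent Gaussian entries, studied in Refs.~\cite{MordantSegers,Lifshits}. Neighbor probabilities for the random-link model at $r=\infty$ were obtained with the cavity method by Parisi and Rati\'eville \cite{PR01}. None of these works determines the cost of matching two geometric samples to the accuracy of Eq.~\eqref{main} when $\ln N=O(d)$.

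Our starting point is an exact identity of Xu \cite{Xu}, which replaces the assignment by a semidiscrete transport problem. We solve that problem approximately by a choice rule with Gumbel scores, an idea known from matching markets \cite{ChooSiow} and from channel simulation \cite{LiElGamal}. The main difficulty is the small fraction of mass that this rule leaves unassigned. Placing it blindly costs about $\ln N$ units per point, while we need a total error $o(1)$. We place it cheaply by combining a local limit theorem in operator norm with reverse hypercontractivity.

Section~\ref{sec:reduced} sets up the semidiscrete problem, and Section~\ref{sec:fsc} proves Theorem~\ref{th:cost}, one correction at a time. Theorem~\ref{th:edge} is proved in Section~\ref{sec:edges}. Section~\ref{sec:appl} evaluates the formula for the $\Gamma$ law, the torus, and Gaussian points, and Section~\ref{sec:conc} concludes. Three appendices contain the analytic estimates.

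\section{The reduced problem}\label{sec:reduced}

From now on $N$ is large. The letters $C$ and $\epsilon$ denote positive constants that depend only on the model and on $\beta_0$, and may change from line to line.

\subsection{Rewards and Dirichlet masses}

Define the \emph{reward} of an edge by $W(x,y,\omega)\coloneqq\sum_{k\le d}\iota(x_k,y_k,\omega_k)$, so that $Q^d=e^WP^d$. Let $\cW$ be the average reward per edge of an assignment of maximal reward. The terms containing $f$ and $g$ do not depend on the permutation, and $\E f+\E g=R+\beta D$. Therefore
\begin{equation}\label{EW}
\beta(\cE-dD)=\ln N-\cW .
\end{equation}
Set
\begin{equation}
n\coloneqq\sigma^2d,\qquad L\coloneqq\ln N-\tfrac12\ln(2\pi n).
\end{equation}
We shall see that $n\asymp\ln N$. The two statements of Theorem~\ref{th:cost} then read $\cW=L+O(1)$ and $\cW=L+2\gamma-1-\Delta+o(1)$.

Given the points $Y_j$, the rows of the reward matrix are independent and identically distributed. Let $W_j=W(X,Y_j,\omega_j)$, $j\in[N]$, be one such row. Attach independent standard exponential variables $\xi_j$ to the columns and put $p_j\coloneqq\xi_j/\sum_i\xi_i$. We write $\PP_*$ and $\E_*$ for probability and expectation given all the $(Y_j,\xi_j)$. A \emph{rule} is an index $J$ chosen as a function of the row, of the columns, and of additional independent randomness.

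Theorem 2 of Ref.~\cite{Xu} concerns any $N$ independent, identically distributed, integrable rows, whose entries may be dependent and may have ties. It states that the average optimum per row equals the average optimal value of transporting the law of one row to the $N$ columns, when the column masses are uniformly distributed on the simplex. In our notation,
\begin{equation}\label{Xu}
\cW=\E\,\mathsf T,\qquad
\mathsf T\coloneqq\sup_{J:\ \PP_*(J=j)=p_j}\E_*W_J=\inf_{v\in\mathbb R^N}\Big\{\E_*\max_j(W_j+v_j)-\sum_jp_jv_j\Big\},
\end{equation}
where the last equality is Kantorovich duality.

\subsection{Properties of the bridge}

Define $K_th(x)\coloneqq\E_Q[e^{it\zeta}h(y)|x]$ on all of $L^2(\nu)$. Let $k\coloneqq\int e^\iota\,d\lambda$ be the kernel of $K_0$, and let
\begin{equation}
Q'\coloneqq k_3P,\qquad k_3(x',y')\coloneqq\iint k(x',y)k(x,y)k(x,y')\,\mu(dx)\nu(dy).
\end{equation}
Thus $Q'$ is the law of the edge that closes a path of three steps of the bridge. The following properties hold uniformly in $0<\beta\le\beta_0$. They are verified in Appendix~\ref{app:bridge}.
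\begin{itemize}
\item[(P1)] $\sigma\asymp\beta$, $R\asymp\beta^2$, $|\E_P\iota|\le C\beta^2$, $\|\iota\|_{L^4(P)}\le C\beta$, and $\E_Qe^{\epsilon(|a|+|b|+|\zeta|)}\le C$.
\item[(P2)] $\|K\|\le1-\epsilon$, and $\int(1+|\zeta|)e^\iota d\lambda$ has norm at most $C$ in $L^2(\mu\otimes\nu)$. The functions $a,b$ (in $L^2$) and the operator $K_t$ (in Hilbert--Schmidt norm) extend continuously to $(\beta,t)\in[0,\beta_0]\times\mathbb R$.
\item[(P3)] If $c$ is nonlattice, then $\|K_t\|<1$ for all $t\ne0$ and $\beta\in[0,\beta_0]$.
\item[(P4)] If $\delta\le\frac12$ and $\mu^d(U),\nu^d(V)\ge\delta$, then $Q^d(x\in U,\,y\in V)\ge\delta^C$.
\item[(P5)] There is $\tau\in(0,1]$, independent of $\beta$, such that $\ln\E_{Q'}e^{\tau\iota}\le\tau R-\epsilon\beta^2$.
\end{itemize}
By (P1), $n\asymp\ln N$ and $d\ge\epsilon n$. Put
\begin{equation}
A(x)\coloneqq d^{-1/2}\sum_ka(x_k),\qquad B(y)\coloneqq d^{-1/2}\sum_kb(y_k).
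\end{equation}
Bernstein's inequality gives
\begin{equation}\label{Bern}
Q^d\big(|A|+|B|+n^{-1/2}|W-\ln N|>t\big)\le Ce^{-\epsilon t^2},\qquad 0\le t\le\sqrt d .
\end{equation}

\subsection{A local limit theorem in operator norm}

Under $Q^d$ the reward fluctuates on the scale $\sqrt n$, but the edges that compete in the optimum lie in a window of width of order one around $L$. To count such edges between arbitrary sets of points, we introduce two operators from $L^2(\nu^d)$ to $L^2(\mu^d)$:
\begin{equation}
\cK_{\varphi,l}h\coloneqq\sqrt{2\pi n}\;\E_{Q^d}[\varphi(W-l)h(y)\,|\,x],\qquad
\cG_sh\coloneqq\E_{Q^d}\big[e^{-(A+B+s)^2/2}h(y)\,\big|\,x\big].
\end{equation}
Comparison with the conditional expectation gives $\|\cG_s\|\le1$ and $\|\cG_s-\cG_0\|\le|s|$. Let $\varphi_0(u)\coloneqq e^{-u}\one_{u>0}$. The next lemma is proved in Appendix~\ref{app:llt}.

\begin{lemma}\label{lem:llt}
There is $\theta_0>0$ such that the following hold uniformly in $l\in\mathbb R$, with $s=(\ln N-l)/\sqrt n$.

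(a) $\|K_{\sigma\theta}\|^d\le e^{-n\theta^2/8}$ for $|\theta|\le\theta_0$.

(b) If $\varphi$ is a Schwartz function whose Fourier transform is supported in $[-\theta_0,\theta_0]$, then $\|\cK_{\varphi,l}-(\int\varphi)\cG_s\|\le C_\varphi n^{-1/2}$.

(c) $\|\cK_{\varphi_0,l}\|\le C$. In the regular case, $\|\cK_{\varphi_0,l}-\cG_s\|\to0$.
\end{lemma}

Since $P^d=e^{-W}Q^d$, part (c) gives
\begin{equation}
NP^d(W>L+t)=e^{-t}\langle1,\cK_{\varphi_0,L+t}1\rangle\le Ce^{-t}.
\end{equation}
Taking $v=0$ in Eq.~\eqref{Xu}, we obtain
\begin{equation}\label{easy}
\cW\le\E\max_jW_j\le L+C .
\end{equation}

\section{Finite-size corrections}\label{sec:fsc}

\subsection{The logarithmic correction}

We show that any partial rule can be completed with rewards close to $L$. The first step is that two sets of points, if they are not too small, are always joined by many good edges.

\begin{lemma}\label{lem:two}
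Let $n^{-8}\le\delta\le\frac12$ and $\mu^d(U),\nu^d(V)\ge\delta$. Then
\begin{equation}
NP^d\big(x\in U,\ y\in V,\ W\ge L-C\ln^2(1/\delta)\big)\ge\delta^{-3}.
\end{equation}
\end{lemma}

\begin{proof}
We prove that, with $\Lambda=C\ln^2(1/\delta)$ and for every $l$ such that $|l-\ln N|\le\sqrt n$,
\begin{equation}\label{window}
\sqrt{2\pi n}\;Q^d(x\in U,\ y\in V,\ |W-l|\le\Lambda)\ge e^{-\Lambda}.
\end{equation}
This suffices. Indeed, for $l=L-3\Lambda$ we have $Ne^{-W}\ge\sqrt{2\pi n}\,e^{2\Lambda}$ on this event, so its $NP^d$ measure is at least $e^\Lambda\ge\delta^{-3}$.

\emph{Large sets.} By Eq.~\eqref{Bern}, there are subsets $U'\subset U$ and $V'\subset V$ of measure at least $\delta/2$ on which $|A|,|B|\le C\sqrt{\ln(1/\delta)}$. Fix a nonzero Schwartz function $0\le\chi\le1$ whose Fourier transform is supported in $[-\theta_0,\theta_0]$. Let $\varphi(u)=(1-u^2/T^2)\chi(u)$, with $T$ fixed and so large that $\int\varphi>0$. Then $\varphi\le\one_{[-T,T]}$. Since $|s|\le1$, Lemma~\ref{lem:llt}(b) and (P4) give
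\[
\langle\one_{U'},\cK_{\varphi,l}\one_{V'}\rangle\ge2\delta^{C_1}-Cn^{-1/2}
\]
for some constant $C_1$. This proves Eq.~\eqref{window} when $\delta\ge n^{-1/(4C_1)}$.

\emph{Small sets.} In the remaining case $\ln(1/\delta)\asymp\ln n$. The error of the local limit theorem may now exceed its main term, and we use analyticity instead. Let $\eta$ be the image under $W-l$ of the restriction of $Q^d$ to $\{x\in U,y\in V\}$. By (P4) and Eq.~\eqref{Bern},
\[
\eta([-r_n,r_n])\ge n^{-C},\qquad r_n=C\sqrt{n\ln n}.
\]
By Eq.~\eqref{decomp}, $\hat\eta(\theta)=\int e^{i\theta u}\eta(du)$ is a matrix element of $K_{\sigma\theta}^{\otimes d}$ between two functions bounded by one. Hence $|\hat\eta(\theta)|\le e^{-n\theta^2/8}$ for $|\theta|\le\theta_0$.

Let $h$ be the convolution of $\eta$ with the Gaussian density of standard deviation $\varsigma=C_3\ln n$, where $C_3$ will be chosen last. Let
\[
h_1(z)\coloneqq\frac1{2\pi}\int_{-\theta_0}^{\theta_0}\hat\eta(\theta)\,e^{-\varsigma^2\theta^2/2-i\theta z}\,d\theta .
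\]
The function $h_1$ is entire and $|h_1(z)|\le Ce^{2|z|^2/n}$. On the real line, $|h-h_1|\le e^{-\varsigma^2\theta_0^2/2}$. Since $\int_{-2r_n}^{2r_n}h\ge n^{-C}$, there is a real $z_0$ with $|z_0|\le2r_n$ and $|h_1(z_0)|\ge n^{-C}$.

Interpolate $h_1$ by a polynomial at $q$ equally spaced nodes of $[-1,1]$. We bound the polynomial at $z_0$ by Lagrange's formula, and the remainder by Hermite's contour integral on $|z|=20r_n$, where $|h_1|\le n^C$. This gives
\[
n^{-C}\le|h_1(z_0)|\le q\,(3qr_n)^q\max_{[-1,1]}|h_1|+n^C4^{-q}.
\]
Taking $q$ to be a large multiple of $\ln n$, we find $\max_{[-1,1]}|h_1|\ge e^{-C_2\ln^2n}$, with $C_2$ independent of $C_3$.

Now choose $C_3$ so large that $|h-h_1|\le\frac12e^{-C_2\ln^2n}$. Then, for some $z\in[-1,1]$,
\[
\tfrac12e^{-C_2\ln^2n}\le h(z)\le\eta([-\Lambda,\Lambda])+e^{-(\Lambda-1)^2/(2\varsigma^2)}.
\]
Eq.~\eqref{window} follows when $\Lambda$ is a large multiple of $\ln^2n$.
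\end{proof}

Next we pass from the distribution of the columns to the sample. The statement must hold for all subsets of columns at once. The proof uses the fingerprint idea of Kleitman and Winston \cite{KW}.

\begin{lemma}\label{lem:cover}
With probability at least $1-e^{-\sqrt N}$ over the columns, for every $\delta\in[n^{-7},1]$ and every $\mathcal S\subset[N]$ with $|\mathcal S|\ge\delta N$,
\begin{equation}
\PP_*\Big(\max_{j\in\mathcal S}W_j<L-C\ln^2(2/\delta)\Big)\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
It is enough to treat dyadic values $\delta\ge n^{-7}/2$. Put $\delta_1=\delta/20$ and let $l$ be the reward threshold of Lemma~\ref{lem:two} for $\delta_1$. Define $q(x,y)=\lambda^d\{\omega:W(x,y,\omega)\ge l\}$. For $I\subset[N]$ set
\[
h_I(x)\coloneqq\prod_{j\in I}[1-q(x,Y_j)],\qquad
V_I\coloneqq\Big\{y:\int h_I(x)q(x,y)\,\mu^d(dx)\le\frac1{\delta_1^2N}\Big\}.
\]
The probability that we have to bound is $\int h_{\mathcal S}\,d\mu^d$.

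Suppose that it exceeds $\delta$ for some $\mathcal S$ with $|\mathcal S|\ge\delta N$. Start from $I=\emptyset$, and add to $I$ an index $j\in\mathcal S\setminus I$ with $Y_j\notin V_I$ as long as one exists. Each step lowers $\int h_I$ by more than $1/(\delta_1^2N)$, so the procedure stops with $|I|\le\delta_1^2N$. At that point $V_I$ contains at least $\delta N/2$ of the points $Y_j$ with $j\notin I$.

On the other hand, $V_I$ is small. Since $\int h_I\ge\int h_{\mathcal S}>\delta$, the set $U=\{h_I\ge\delta/2\}$ has measure at least $\delta/2$. Moreover,
\[
NP^d(x\in U,\ y\in V_I,\ W\ge l)\le\frac2{\delta\,\delta_1^2}<\delta_1^{-3}.
\]
Lemma~\ref{lem:two} forces $\nu^d(V_I)<\delta_1$.

For a fixed $I$, the set $V_I$ is independent of the points $Y_j$ with $j\notin I$. By the Chernoff bound, the last two conclusions hold together with probability at most $(e/10)^{\delta N/2}$. There are at most $(e/\delta_1^2)^{\delta_1^2N}\le e^{\delta N/10}$ possible sets $I$, so the failure probability is at most $e^{-\delta N/2}$. We conclude by summing over $\delta$ and recalling that $n\asymp\ln N$.
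\end{proof}

A \emph{partial rule} takes values in $\{0\}\cup[N]$ and satisfies $\PP_*(J=j)\le p_j$ for $j\in[N]$. The value $0$ means that the row is left unassigned.

\begin{lemma}\label{lem:complete}
Every partial rule $J$ satisfies
\begin{equation}
\cW\ge L+\E[W_J-L;\,J\ne0]-C\sqrt{\PP(J=0)}-Cn^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix the columns and $v\in\mathbb R^N$. Put $\mathcal U=\max_j(W_j+v_j)$ and $\eta=\PP_*(J=0)$. Let $\mathcal U^\uparrow(t)$ be the increasing quantile function of $\mathcal U$, and let $v^\downarrow(t)$ be the decreasing quantile function of $v$ under the weights $p$. Set $\kappa(t)=L-\mathcal U^\uparrow(t)+v^\downarrow(t)$. Then
\begin{align}
\E_*\mathcal U-\sum_jp_jv_j&\ge\E_*[W_J;J\ne0]+\E_*[\mathcal U;J=0]-\sum_j[p_j-\PP_*(J=j)]v_j\notag\\
&\ge L+\E_*[W_J-L;J\ne0]-\int_0^\eta\kappa(t)\,dt .\label{quant}
\end{align}

We bound $\kappa$ independently of $v$. The set $\mathcal S=\{j:v_j\ge v^\downarrow(t)\}$ has $p$-mass at least $t$, and the event $\{\mathcal U\le\mathcal U^\uparrow(t)\}$ has probability at least $t$. On this event, $W_j\le L-\kappa(t)$ for all $j\in\mathcal S$. This has two consequences.

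First, $\kappa(t)\le\Xi\,t^{-1/2}$, where $\Xi^4\coloneqq\sum_jp_j\E_*(W_j-L)^4$. By (P1), $\E\,\Xi^4\le Cn^4$.

Second, suppose that the conclusion of Lemma~\ref{lem:cover} holds and that $N\sum_jp_j^2\le3$. This event has probability $1-O(1/N)$. The Cauchy--Schwarz inequality gives $|\mathcal S|\ge t^2N/3$. For $t\ge n^{-3}$ we may apply Lemma~\ref{lem:cover} with $\delta=t^2/3<t$, and we get $\kappa(t)\le C\ln^2(2/t)$.

The integral in Eq.~\eqref{quant} is therefore at most $C\sqrt\eta+2\,\Xi\,n^{-3/2}$ on this event, and at most $2\,\Xi$ on its complement. Taking the infimum over $v$ and averaging proves the lemma.
\end{proof}

The choice $J\equiv0$ gives $\cW\ge L-C$. Together with Eq.~\eqref{easy}, this proves Eq.~\eqref{rough}.

\subsection{Correction due to the Gaussian modes}

For the rest of this section we assume the regular case. Passing to a subsequence, we may suppose that $\beta$ converges in $[0,\beta_0]$. Then $\Delta$ converges too (see Appendix~\ref{app:gauss}).

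By Lemma~\ref{lem:llt}, the edges with reward near $L$ are distributed as $e^{-(A+B)^2/2}Q^d$. In general this measure no longer has the correct marginals. The term $\Delta$ is the price of restoring them. The next lemma is proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:pot}
For every $\eta>0$ there is a finite subset of $(0,\infty)$ with the following property. For all large $N$, there are functions $F(x)$ and $G(y)$ with values in this set such that
\[
\|F\,\cG_0G-1\|_1+\|G\,\cG_0^*F-1\|_1+|\E\ln F+\E\ln G-\Delta|\le\eta,\qquad\|\ln F\|_2+\|\ln G\|_2\le C .
\]
The constant $C$ does not depend on $\eta$. For homogeneous models one can take $F=G=1$.
\end{lemma}

Define the prices of the columns and the scores of the edges by
\begin{equation}\label{scores}
v_j\coloneqq\ln[\xi_jG(Y_j)],\qquad Z_j\coloneqq W_j-L+v_j+\ln F(X).
\end{equation}
We change measure from $P^d$ to $Q^d$ and split according to the values $u$ of $F$ and $u'$ of $G$. This yields
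\[
N\PP(Z_1>t\,|\,X,\xi_1)=\xi_1e^{-t}\sum_{u,u'}uu'\,\one_{F=u}\,\cK_{\varphi_0,\,L+t-\ln(\xi_1uu')}\one_{G=u'} .
\]
For fixed $\eta$, Lemma~\ref{lem:llt}(c) shows that the sum differs from $F\,\cG_0G$ by $o(1)(1+|t|+|\ln\xi_1|)$ in $L^2(\mu^d)$. The adjoint operators give the analogous estimate when we condition on $Y_1$ instead of $X$.

Now let $\eta\to0$ sufficiently slowly with $N$. We obtain functions $F,G$ and numbers $\eta_N\to0$ such that
\begin{equation}\label{FG}
FG\le n,\qquad\|\ln F\|_2+\|\ln G\|_2\le C,\qquad\E\ln F+\E\ln G=\Delta+o(1),
\end{equation}
and, for all real $t$,
\begin{subequations}\label{intens}
\begin{align}
\E\big|N\PP(Z_1>t\,|\,X,\xi_1)-\xi_1e^{-t}\big|&\le\eta_N(1+|t|)e^{-t},\label{intX}\\
\E\big|N\PP(Z_1>t\,|\,Y_1,\xi_1)-\xi_1e^{-t}\big|&\le\eta_N(1+|t|)e^{-t}.\label{intY}
\end{align}
\end{subequations}

\subsection{Correction due to the competition for columns}

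Given $X$, the scores are independent and identically distributed. By Eq.~\eqref{intX} they converge to a Poisson process of intensity $e^{-t}dt$. Thus $Z^*\coloneqq\max_jZ_j$ converges to the standard Gumbel law, whose mean is $\gamma$. The same equation shows that the positive part of $Z^*$ is uniformly integrable, so $\limsup\E Z^*\le\gamma$.

The vector $p$ is independent of $\sum_j\xi_j$, which gives $\E\sum_jp_j\ln\xi_j=1-\gamma-1/N$. Inserting the prices \eqref{scores} in Eq.~\eqref{Xu}, we find
\begin{equation}\label{upper}
\cW\le L+\E Z^*-(1-\gamma)-\Delta+o(1)\le L+2\gamma-1-\Delta+o(1).
\end{equation}

For the opposite bound we show that these prices give each column almost the required mass. Let $J$ be the index of the largest score, with ties broken uniformly, and let $\alpha_j\coloneqq\PP_*(J=j)$.

\begin{lemma}\label{lem:mass}
$\E\sum_j|\alpha_j-p_j|\to0$.
\end{lemma}

\begin{proof}
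Fix $t<t'$. We claim that
\begin{equation}\label{Hclaim}
H\coloneqq N\PP_*\Big(t<Z_1\le t',\ \max_{j\ge2}Z_j\le t\Big)\longrightarrow\xi_1(e^{-t}-e^{-t'})\,e^{-e^{-t}}\quad\text{in }L^1 .
\end{equation}
Summing over a fine partition of a long interval then gives $\E(\xi_1-N\alpha_1)_+\to0$. The lemma follows, because $\E\sum_j|\alpha_j-p_j|=2\,\E(Np_1-N\alpha_1)_+$ and $\E|Np_1-\xi_1|\to0$.

To prove the claim, write $H=\int\phi(x)\prod_{j\ge2}[1-q_j(x)]\,\mu^d(dx)$, where
\[
\phi(x)=N\PP(t<Z_1\le t'\,|\,X=x,Y_1,\xi_1),\qquad q_j(x)=\PP(Z_j>t\,|\,X=x,Y_j,\xi_j).
\]
Put $\bar q(x)=\E q_2(x)$. The mean of $H$ given $(Y_1,\xi_1)$ is $\int\phi\,(1-\bar q)^{N-1}d\mu^d$. We have $\E\phi\le N\bar q$, and $N\bar q\to e^{-t}$ in $L^1(\mu^d)$ by Eq.~\eqref{intX}. We may therefore replace $(1-\bar q)^{N-1}$ by $e^{-e^{-t}}$, with an error $o(1)$ in $L^1$. By Eq.~\eqref{intY}, the conditional mean has the limit stated in Eq.~\eqref{Hclaim}.

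It remains to bound the conditional variance. The covariance of the products at $x$ and at $x'$ is
\[
\big(\E[(1-q_2(x))(1-q_2(x'))]\big)^{N-1}-\big[(1-\bar q(x))(1-\bar q(x'))\big]^{N-1}\le N\,\E[q_2(x)q_2(x')].
\]
Hence
\[
\E\operatorname{Var}(H\,|\,Y_1,\xi_1)\le\E\iint\phi(x)\,\phi(x')\,Nq_2(x)\,q_2(x')\,\mu^d(dx)\mu^d(dx').
\]
The right side counts four-cycles $x',Y_1,x,Y_2$ whose scores all exceed $t$. On the first three edges we use
\[
N\one_{Z>t}\le Ne^{Z-t}\le C_tn^{3/2}\xi e^W,
\]
and on the edge $(x',Y_2)$ we use $\one_{Z>t}\le(C_tn^{3/2}\xi e^W/N)^\tau$. The resulting integral factorizes over the coordinates. By (P5) and $dR=\ln N$, it is at most
\[
C_t\,n^6N^{-\tau}\big(\E_{Q'}e^{\tau\iota}\big)^d\le C_t\,n^6e^{-\epsilon n}\to0 .\qedhere
\]
\end{proof}

Fix $T>0$. If $Z^*\ge-T$, set $J'=J$ with probability $\min(1,p_J/\alpha_J)$. In all other cases set $J'=0$. This is a partial rule, and Lemma~\ref{lem:mass} gives $\PP(J'=0)\to e^{-e^T}$.

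On $\{J'\ne0\}$ we have $W_{J'}-L=Z^*-\ln F(X)-v_{J'}$. By uniform integrability,
\[
\E[Z^*;J'\ne0]\to\int_{-T}^\infty t\,d\big(e^{-e^{-t}}\big).
\]
The nonnegative weights $p_j-\PP_*(J'=j)$ are at most $p_j$ and have expected total mass $\PP(J'=0)$. Also $\E\sum_jp_jv_j^2\le C$ by Eq.~\eqref{FG}. The Cauchy--Schwarz inequality then gives
\[
\Big|\E[\ln F(X)+v_{J'};J'\ne0]-\E\ln F-\E\sum_jp_jv_j\Big|\le C\sqrt{\PP(J'=0)} .
\]
We apply Lemma~\ref{lem:complete} to $J'$, and let first $N\to\infty$ and then $T\to\infty$. The result is
\begin{equation}\label{lower}
\cW\ge L+\gamma-(1-\gamma)-\Delta-o(1).
\end{equation}
Eqs.~\eqref{EW}, \eqref{upper}, and \eqref{lower} complete the proof of Theorem~\ref{th:cost}.

\section{The edges of the optimal assignment}\label{sec:edges}

We now prove Theorem~\ref{th:edge}. The partner of the first row is one of $N$ columns, so $Q_N\le NP^d$. Since the rows are exchangeable, $\E_{Q_N}W=\cW$. Hence
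\[
\KL(Q_N\|Q^d)=\KL(Q_N\|P^d)-\cW\le\ln N-\cW=\tfrac12\ln\ln N+O(1).
\]
The law $Q_N$ is exchangeable in the coordinates and $Q^d$ is a product measure. By superadditivity, the relative entropy of $k$ coordinates is at most the total divided by $\lfloor d/k\rfloor$. Pinsker's inequality gives part (a).

For part (b), we first compare $\pi^*(1)$ with the rule $J$ applied to the first row. Let $h_j\in[0,1]$ be any measurable functions of the row $(W_1,\dots,W_N)$, and fix $\eta>0$. Apply Eq.~\eqref{Xu} to the rewards $W_j\pm\eta h_j$. Bound the optimum from below by the value of $\pi^*$, and from above by using the prices \eqref{scores}. By Eq.~\eqref{lower}, the first inequality in Eq.~\eqref{upper} is an equality up to $o(1)$. Subtracting it, we get
\[
\pm\eta\,\E h_{\pi^*(1)}\le\E\max_j(Z_j\pm\eta h_j)-\E Z^*+o(1)\le\pm\eta\,\E h_J+\eta\,\PP(Z^*-Z^{**}\le\eta)+o(1),
\]
where $Z^{**}$ is the second largest score. The last probability tends to $1-e^{-\eta}$. Dividing by $\eta$, and letting $N\to\infty$ and then $\eta\to0$, we obtain $\E h_{\pi^*(1)}-\E h_J\to0$. The joint law of a row and of its optimal partner is thus within $o(1)$, in total variation, of that of the row and $J$.

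In a homogeneous model we take $F=G=1$ and put
\[
t_j\coloneqq e^{L-W_j}=(2\pi n)^{-1/2}e^{\beta(w_{1j}-dD)}.
\]
By Lemma~\ref{lem:llt}(c), the pairs $(t_j,\xi_j)$ converge to a Poisson process of intensity $dt\,e^{-\xi}d\xi$. The rule $J$ minimizes $t_j/\xi_j$, and $(t_J,\xi_J)$ is tight by Eq.~\eqref{intX}. We can therefore compute in the limiting process.

In the variables $u=t/\xi$ and $\xi$, the intensity is $du\,\xi e^{-\xi}d\xi$. At the minimizer, $u$ and $\xi$ are thus independent $\Gamma$ variables of shapes $1$ and $2$, and $t_J=u\xi$. Given $(u,\xi)$, the cheaper edges are the points with $t'<u\xi$ and $t'/\xi'>u$. Their number is Poisson with mean $u(\xi+e^{-\xi}-1)$. Integration over $u$ gives Eq.~\eqref{ranks}. \qed

\section{Applications}\label{sec:appl}

In this section $N\to\infty$ and $(\ln N)/d$ is bounded by an arbitrary constant.

\subsection{The $\Gamma$ law and the limit $r\to\infty$}

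In case ($\Gamma$) the bridge is the exponential law of mean $D=1/(1+\beta)$. We have $R=D-1-\ln D$, $\sigma=1-D$, and $\Delta=0$. Eq.~\eqref{main} becomes
\begin{equation}\label{gamma}
\cE=dD+\frac D{1-D}\Big[\frac12\ln\big(2\pi d(1-D)^2\big)+1-2\gamma+o(1)\Big],\qquad De^{1-D}=N^{-1/d},\quad 0<D<1 .
\end{equation}
Thus $D$ is Cayley's tree function $\sum_{j\ge1}j^{j-1}z^j/j!$, evaluated at $z=N^{-1/d}/e$.

For the law of unit mean and integer $r=d-1$, the rescaled cost of Ref.~\cite{CDMS} is $\hat E^\gamma_r(N)=N^{1/d}\cE/d$. Therefore
\begin{equation}\label{series}
\hat E_r^\gamma(N)=\sum_{k=0}^\infty\frac{(k+1)^{k-1}}{k!\,e^{k+1}}\,N^{-\frac k{r+1}}+o(1).
\end{equation}
The first two coefficients, $1/e$ and $1/e^2$, are the ones found in Ref.~\cite{CDMS}. The sum of all the coefficients is $1$, as anticipated there. As $(\ln N)/(r+1)$ goes from $0$ to $\infty$, the series passes continuously from one iterated limit to the other.

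\subsection{The torus}

For a homogeneous model, Eq.~\eqref{main} and the limits in Theorem~\ref{th:edge}(b) depend only on the law of a single edge. Consider quadratic matching on the flat torus and the random-link model with the same edge law. Their average costs differ by $o(1/\beta)$. They also have the same limiting distribution of optimal edges and the same limiting neighbor probabilities.

\subsection{Gaussian points}

In case (G), $\cE$ is the expected squared Wasserstein distance between two independent Gaussian samples. The bridge is Gaussian, with a correlation $\rho$ given by $2\beta=\rho/(1-\rho^2)$. One finds
\begin{equation}\label{gaussdata}
R=-\tfrac12\ln(1-\rho^2),\qquad D=2(1-\rho),\qquad\sigma^2=\frac{\rho^2}{1+\rho^2},\qquad a(x)=b(x)=\frac\sigma2(x^2-1).
\end{equation}
The operator $M$ is diagonal in the Hermite basis, with entries $\rho^k/(1-\rho^{2k})$ for $k\ge1$. Subtracting $a\otimes b$ changes only the entry with $k=2$, which becomes $m\coloneqq\rho^2/[2(1-\rho^2)]$. Hence $\Delta=m-\psi(m)+\frac12\ln(1-\rho^4)$. With $\rho=\sqrt{1-N^{-2/d}}$, we obtain
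\begin{equation}
\cE=2d(1-\rho)+\frac{2(1-\rho^2)}\rho\Big[\frac12\ln\big(2\pi d\rho^2(1-\rho^2)\big)+1-2\gamma+m-\psi(m)+o(1)\Big].
\end{equation}

Each cost in this model is four times a $\Gamma$ variable of shape $d/2$. If the costs were independent, Eq.~\eqref{gamma} would give, for even $d$, the leading term $2dD'$, where $D'e^{1-D'}=1-\rho^2$. Since $(1-\rho)e^\rho>1-\rho^2$, we have $D'<1-\rho$. When $d$ is proportional to $\ln N$, the random-link approximation therefore underestimates the cost by an amount of order $d$.

\section{Conclusions}\label{sec:conc}

For the product models considered here, the optimal assignment between $N$ points follows the Schr\"odinger bridge of relative entropy $\ln N$. In the regular case its finite-size corrections have three separate origins. The logarithm arises because the useful edges occupy a window of width one in a distribution of width $\sqrt{\ln N}$. The constant $1-2\gamma$ comes from the extreme-value statistics of a row and from the competition for columns, and it is the same in every model. The term $\Delta$ accounts for the distortion of the marginals caused by that narrow window, and it vanishes for homogeneous models.

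Two regimes are not covered by Eq.~\eqref{main}. For lattice costs with $d$ proportional to $\ln N$, such as the Hamming distance, we have proved only Eq.~\eqref{rough}, and we expect its bounded remainder to oscillate. For geometric models with $\beta\to\infty$, the spectral gap of $K$ may close, and our estimates are no longer uniform.

\appendix

\section{Verification of the properties of the bridge}\label{app:bridge}

In all three cases, comparing two bridges gives
\begin{equation}\label{sym}
\KL(Q_\beta\|Q_{\beta'})+\KL(Q_{\beta'}\|Q_\beta)=(\beta'-\beta)[D(\beta)-D(\beta')].
\end{equation}
Distinct values of $\beta$ give distinct bridges, because $c$ is not additive. So $D$ is strictly decreasing. The variational principle gives $R(\beta')-R(\beta)\ge\beta[D(\beta)-D(\beta')]$, so $R$ is strictly increasing. For the cube and the torus, the variational principle also gives $D\to0$ as $\beta\to\infty$. Then $Q$ concentrates on the diagonal, which is $P$-null, and $R\to\infty$.

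\emph{Case (B).} The potentials exist \cite{Nutz}, and the marginal equations bound their oscillations by $\beta\operatorname{osc}c$. Since $\E_Pe^\iota=1$, we have $|\iota|\le C\beta$. In particular $\kappa P\le Q\le CP$ for a constant $0<\kappa\le\frac12$, and so $\|K\|\le1-\kappa$.

The ratio $\sigma/\beta$ is the distance in $L^2(Q)$ from $c$ to the additive functions. It is comparable to the same distance in $L^2(P)$. Hence $\sigma\asymp\beta$ and $\E_P\iota^2\asymp\beta^2$. It follows that
\[
R=\E_P(\iota e^\iota-e^\iota+1)\asymp\beta^2,\qquad-\E_P\iota=\E_P(e^\iota-1-\iota)\asymp\beta^2 .
\]
The first identity, applied conditionally on $x$, gives $0\le\E_Q[\iota|x]\le C\beta^2$, and the same holds for $y$. Now
\[
\sigma(a+Kb)=\E_Q[\iota|x]-R,\qquad\sigma(b+K^*a)=\E_Q[\iota|y]-R .
\]
Thus $a,b=O(\beta)$ in $L^2$. The same bound holds uniformly, since the kernel $k$ is bounded. So $\zeta$ is bounded, and (P1) follows.

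By Eq.~\eqref{sym} and boundedness, $e^\iota$ is continuous in $L^2(P)$ for $\beta\in[0,\beta_0]$. The projections of $c$ and $\iota$ onto the additive functions solve uniformly invertible linear systems like the one above, so they are continuous as well. The function $\zeta$ is the normalized residual of $-c$, and $a,b\to0$ as $\beta\to0$. This proves (P2) and the continuity of $R$.

For (P4), write $K_0=\mathsf N\tilde K$. Here $\mathsf Nh=(1-\kappa)h+\kappa\int h\,d\mu$, and $\tilde K$ has the doubly stochastic kernel $(k-\kappa)/(1-\kappa)$. The function $\tilde K^{\otimes d}\one_V$ takes values in $[0,1]$ and has mean at least $\delta$. It is therefore at least $\delta/2$ on a set $U'$ of measure at least $\delta/2$. The inequality of Mossel, Oleszkiewicz, and Sen (Corollary 1.9 and Theorem 1.14 of Ref.~\cite{MOS}) gives
\[
\langle\one_U,\mathsf N^{\otimes d}\one_{U'}\rangle\ge[\mu^d(U)\mu^d(U')]^{2/\kappa}.
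\]
It is stated for finite spaces, with constants independent of the space, and extends to our setting by approximation with finite partitions. This proves (P4).

For (P5), data processing gives $\KL(Q'\|P)\le R$. Since the densities are bounded,
\[
R-\E_{Q'}\iota=R-\KL(Q'\|P)+\KL(Q'\|Q)\ge\epsilon\|k_3-e^\iota\|_{L^2(P)}^2 .
\]
Moreover $\|k_3-1\|_2\le\|K\|^2\|e^\iota-1\|_2$ and $\|e^\iota-1\|_2\asymp\beta$. Hence $R-\E_{Q'}\iota\ge\epsilon\beta^2$. Finally,
\begin{equation}\label{mgf}
\ln\E_{Q'}e^{\tau\iota}\le\tau\,\E_{Q'}\iota+C\tau^2\beta^2 ,
\end{equation}
and a small $\tau$ gives (P5).

\emph{Case (G).} Here $\rho\asymp\beta$ stays away from $1$, and
\[
\iota=R+\frac{2\rho xy-\rho^2(x^2+y^2)}{2(1-\rho^2)},\qquad
\zeta=\frac{\sqrt{1+\rho^2}}{1-\rho^2}\Big[xy-\rho-\frac{\rho\,(x^2+y^2-2)}{1+\rho^2}\Big].
\]
The functions $\iota/\beta$, $a$, $b$, and $\zeta$ are quadratic polynomials whose coefficients are continuous on $[0,\beta_0]$. Also $\|K\|=\rho$, and $e^{2\iota}P$ is a finite multiple of a Gaussian measure. With Eq.~\eqref{gaussdata}, this gives (P1) and (P2). Borell's reverse hypercontractivity \cite{Borell} gives $Q^d(U\times V)\ge[\mu^d(U)\nu^d(V)]^{1/(1-\rho)}$, which is (P4). The law $Q'$ is Gaussian with correlation $\rho^3$, so $R-\E_{Q'}\iota=\rho^2$. Eq.~\eqref{mgf} holds for small $\tau$ and gives (P5).

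\emph{Case ($\Gamma$).} Take $\mathsf X$ and $\mathsf Y$ to be single points. Then $\iota=\ln(1+\beta)-\beta\omega$, $\zeta=1-(1+\beta)\omega$, and $Q'=P$. Properties (P1), (P2), and (P4) are immediate. Property (P5) follows from $R-\E_P\iota=\beta^2/(1+\beta)$ and Eq.~\eqref{mgf}.

\emph{Property (P3).} Suppose that $\|K_t\|=1$ for some $t\ne0$. The operator is compact, so its norm is attained. Equality in the Cauchy--Schwarz inequality gives unit vectors $h,h'$ with $h'(x)=e^{it\zeta}h(y)$ almost surely under $Q$, and hence under $P$. Their moduli must be constant, so $t\zeta$ is additive modulo $2\pi\mathbb Z$. For every $\beta\in[0,\beta_0]$, $\zeta$ is a nonzero multiple of $c$ plus an additive function. Thus $c$ is not nonlattice.

\section{Proof of the local limit theorem}\label{app:llt}

Split both $L^2$ spaces into constants and centered functions. Let $\lambda_t\coloneqq\E_Qe^{it\zeta}=1-t^2/2+O(|t|^3)$. For small $t$, write $K_t=\lambda_t(K_0+E_t)$. The block of $E_t$ between the constants vanishes. Its two off-diagonal blocks are $O(t^2)$, because both conditional means of $\zeta$ vanish. Its remaining block is $O(|t|)$ by (P2).

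Let $z$ be complex, with $|z|\le\epsilon_1/|t|$ and $\epsilon_1$ a small constant. Bounding each block by its norm gives
\[
\|K_0+zE_t\|\le\left\|\begin{pmatrix}1&C|z|t^2\\C|z|t^2&1-\epsilon\end{pmatrix}\right\|\le1+C|z|^2t^4\le e^{t^2/8}.
\]
Fix $t_0\le\epsilon_1$ so small that $|\lambda_t|\le e^{-t^2/4}$ for $|t|\le t_0$. The choice $z=1$ gives $\|K_t\|\le e^{-t^2/8}$. This is part (a) of Lemma~\ref{lem:llt}, with $\theta_0=t_0/\sup_\beta\sigma$.

Next apply the Schwarz lemma to $z\mapsto(K_0+zE_t)^{\otimes d}-K_0^{\otimes d}$ on the same disk. At $z=1$, the norm of this difference is at most $C|t|e^{dt^2/8}$. Also $|\lambda_t^d-e^{-dt^2/2}|\le Cd|t|^3e^{-dt^2/4}$. Therefore
\begin{equation}\label{tensor}
\big\|K_t^{\otimes d}-e^{-dt^2/2}K_0^{\otimes d}\big\|\le Cd^{-1/2}e^{-dt^2/16},\qquad|t|\le t_0 .
\end{equation}

Let $\varphi(u)=\frac1{2\pi}\int\hat\varphi(\theta)e^{i\theta u}d\theta$ be integrable, with $\hat\varphi$ compactly supported. By Eq.~\eqref{decomp}, $W-l=\sqrt n(A+B+s)+\sigma\sum_k\zeta_k$. Hence
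\[
\cK_{\varphi,l}-\hat\varphi(0)\cG_s=\sqrt{\frac n{2\pi}}\int e^{i\theta\sqrt n(A+s)}\Big[\hat\varphi(\theta)K_{\sigma\theta}^{\otimes d}-\hat\varphi(0)e^{-n\theta^2/2}K_0^{\otimes d}\Big]e^{i\theta\sqrt nB}\,d\theta .
\]
The two outer factors are unitary multiplication operators. If $\hat\varphi$ is supported in $|\sigma\theta|\le t_0$, Eq.~\eqref{tensor} shows that the norm is $o(1)$, uniformly in $l$. It is $O(n^{-1/2})$ if $\hat\varphi$ is also Lipschitz. This proves part (b).

In the regular case the norm is $o(1)$ for any compact support. Indeed, if $d/\ln N\to\infty$, then $\sigma\to0$ and the condition on the support eventually holds. If $c$ is nonlattice, then (P2), (P3), and compactness show that the frequencies with $|\sigma\theta|\ge t_0$ contribute an amount exponentially small in $d$.

Finally we use the sandwich argument of classical local limit theorems \cite{Stone}. For every $\Theta>0$ there are integrable functions $\varphi_-\le\varphi_0\le\varphi_+$ whose Fourier transforms are supported in $[-\Theta,\Theta]$, and $\int(\varphi_+-\varphi_-)\to0$ as $\Theta\to\infty$ \cite{GV}. Pointwise domination of nonnegative kernels implies domination of operator norms. With $\Theta=\theta_0$ we get $\|\cK_{\varphi_0,l}\|\le\|\cK_{\varphi_+,l}\|\le C$. In the regular case, for every $\Theta$,
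\[
\|\cK_{\varphi_0,l}-\cK_{\varphi_-,l}\|\le\|\cK_{\varphi_+-\varphi_-,l}\|\le\int(\varphi_+-\varphi_-)+o(1).
\]
Letting $\Theta\to\infty$ proves part (c). \qed

\section{Calculation of $\Delta$}\label{app:gauss}

We prove Lemma~\ref{lem:pot}. For homogeneous models $\cG_01=\cG_0^*1=1$, and there is nothing to prove.

In this appendix $K$, $M$, $a$, and $b$ denote the limits of these objects along the chosen subsequence. They exist by (P2). The function $\Psi$ is continuous in Hilbert--Schmidt norm, because $0\le\psi'(m)\le m$ and the singular values are $\ell^2$-Lipschitz in this norm. So $\Delta$ converges to its value at the limit.

\emph{Reduction to finitely many modes.} Let $\mathcal H\subset L^2(\mu)$ and $\mathcal H'\subset L^2(\nu)$ be spanned by finitely many pairs of singular vectors of $K$, together with the components of $a$ in $\ker K^*$ and of $b$ in $\ker K$. Then $K\mathcal H'\subset\mathcal H$ and $K^*\mathcal H\subset\mathcal H'$. Let $a_0,b_0$ be the projections of $a,b$ on these spaces, and let $M_0$ be the restriction of $M$. As the spaces grow, $a_0\to a$, $b_0\to b$, and $M_0\to M$.

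Define $S(x)\in\mathcal H$ by $\langle S(x),h\rangle=d^{-1/2}\sum_kh(x_k)$, and define $S'(y)\in\mathcal H'$ in the same way. The Lindeberg central limit theorem gives, under $Q^d$,
\begin{equation}\label{clt}
(S,\,S',\,A+B)\Rightarrow(z,\,z',\,\vartheta+\vartheta'),\qquad\vartheta\coloneqq\langle a_0,z\rangle+\langle b_0,z'\rangle .
\end{equation}
Here $z$ and $z'$ are standard Gaussian vectors with cross-covariance $K$. By the invariance of the two spaces, the centered Gaussian variable $\vartheta'$ is independent of $(z,z')$. Its variance is at most $2\|a-a_0\|_2^2+2\|b-b_0\|_2^2$.

The same theorem applies conditionally on $x$, since the coordinates of $y$ are then independent. The conditional mean of $S'$ is $K^*S+o(1)$ in probability. The conditional covariance converges by the law of large numbers, and the Lindeberg condition holds in mean. Hence the conditional law of $S'-K^*S$ converges in probability to the law of $z'-K^*z$. The symmetric statement holds conditionally on $y$.

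\emph{The Gaussian problem.} We use the explicit form of Gaussian bridges (see, for example, Ref.~\cite{Janati}). Let $\tilde M:\mathcal H'\to\mathcal H$ have singular values $m_k$, and let $u_k(1+u_k)=m_k^2$. In the singular bases of $\tilde M$, put
\[
\Phi_{\tilde M}(z)\coloneqq\frac12\sum_k\Big[u_kz_k^2-\frac12\ln(1+u_k)\Big],
\]
and define $\Phi'_{\tilde M}(z')$ by the same formula. Let $\mathcal N_{\tilde M}$ be the measure with density $\exp[\langle z,\tilde Mz'\rangle-\Phi_{\tilde M}(z)-\Phi'_{\tilde M}(z')]$ with respect to two independent standard Gaussian vectors. It is a Gaussian law with standard marginals and correlations $\sqrt{u_k/(1+u_k)}$. Moreover,
\[
\E\Phi_{\tilde M}+\E\Phi'_{\tilde M}=\Psi(\tilde M),\qquad\|\Phi_{\tilde M}\|_2=\|\Phi'_{\tilde M}\|_2\le C\|\tilde M\|_{\rm HS}^2 .
\]

The pair $(z,z')$ in Eq.~\eqref{clt} has law $\mathcal N_{M_0}$. Set $M_1=M_0-a_0\otimes b_0$ and
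\[
\ln F_*(z)\coloneqq\Phi_{M_0}(z)-\Phi_{M_1}(z)+\tfrac12\langle a_0,z\rangle^2,\qquad
\ln G_*(z')\coloneqq\Phi'_{M_0}(z')-\Phi'_{M_1}(z')+\tfrac12\langle b_0,z'\rangle^2 .
\]
Then
\begin{equation}\label{exact}
F_*G_*\,e^{-\vartheta^2/2}\,\mathcal N_{M_0}=\mathcal N_{M_1},
\end{equation}
and this measure has exactly the required marginals. The sum $\E\ln F_*+\E\ln G_*$ is the expression \eqref{Delta} evaluated at $(a_0,b_0,M_0)$, so it approaches the limit of $\Delta$ as the spaces grow. The $L^2$ norms of $\ln F_*$ and $\ln G_*$ are bounded independently of the spaces.

\emph{Truncation and return to finite $d$.} Let $0\le\chi\le1$ be a Lipschitz cutoff, equal to $1$ for $|z|\le T$ and to $0$ for $|z|\ge T+1$. Put $\ln F_T=\chi\ln F_*-(1-\chi)T^3$, and define $G_T$ similarly. These logarithms are bounded and Lipschitz. As $T\to\infty$, they converge to $\ln F_*$ and $\ln G_*$, pointwise and in $L^2$. On the ball of radius $T+1$, $|\ln F_*|$ and $|\ln G_*|$ are $O(T^2)$. Hence $F_TG_T\le F_*G_*+1$ for large $T$.

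Take $F=F_T(S)$ and $G=G_T(S')$. In $F\,\cG_0G$, first replace $A+B$ by $\langle a_0,S\rangle+\langle b_0,S'\rangle$, and estimate the error by Eq.~\eqref{clt}. Then use the conditional central limit theorem and Eq.~\eqref{exact}. This gives
\[
\limsup_{N\to\infty}\|F\,\cG_0G-1\|_1\le\E\Big[F_TG_T\big|e^{-(\vartheta+\vartheta')^2/2}-e^{-\vartheta^2/2}\big|\Big]+\E\Big[|F_TG_T-F_*G_*|\,e^{-\vartheta^2/2}\Big].
\]
The same bound holds for $G\,\cG_0^*F$.

Take the spaces large enough that the variance of $\vartheta'$ is small. By dominated convergence, as $T\to\infty$ the right side tends to $\E|e^{-\vartheta\vartheta'-\vartheta'^2/2}-1|$, where now $(z,z')$ has law $\mathcal N_{M_1}$ and $\vartheta'$ is still independent. Under this law $\vartheta$ is Gaussian, with variance at most $(\|a\|_2+\|b\|_2)^2$. The last expectation therefore tends to zero as the spaces grow.

Given $\eta$, we choose first the spaces and then $T$. Finally we round $\ln F$ and $\ln G$ to a sufficiently fine grid. The resulting functions take finitely many values and satisfy Lemma~\ref{lem:pot}. \qed

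\end{document}
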